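\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dto}{\rightsquigarrow}

\begin{document}
\title{Limit distributions of the Bernstein polynomial estimator under likelihood ratio ordering, with application to the ROC curve and the optimal cutoff point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent{\bf Abstract:} Hu, Yuan, Yu and Li (2022) estimated the receiver operating characteristic (ROC) curve by modelling the log likelihood ratio as a Bernstein polynomial of order $N$ with ordered coefficients. They proved consistency and left convergence rates and limit distributions open. In this paper, we obtain both for smooth, strictly increasing likelihood ratios. Let $n$ be the sample size. When $N$ is polynomially smaller than $n^{2/3}$, the estimator behaves at each interior point like a linear series estimator of degree $k=\{N\log(n/N^{3/2})\}^{1/2}$. With mild undersmoothing, the estimated optimal cutoff point is asymptotically normal at rate $(k/n)^{1/2}$, with an explicit variance. For every smoothness above one, this rate can be brought within a power of $\log\log n$ of the minimax lower bound. When $N$ is polynomially larger than $n^{2/3}$, the limit is Chernoff's distribution. In both ranges, and between them, the estimated ROC curve, its area and the Youden index have root-$n$ Gaussian limits.

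\medskip
\noindent{\bf Keywords:} Asymptotic normality, Bernstein polynomials, Chernoff's distribution, Likelihood ratio ordering, ROC curve, Youden index.
\end{quotation}

\section{Introduction}

The accuracy of a diagnostic biomarker is usually reported through its ROC curve. If the biomarker has cumulative distribution functions (cdfs) $F_0$ and $F_1$ in the healthy and diseased populations, with densities $f_0$ and $f_1$, this curve is
\[
ROC(t)=1-F_1\{F_0^{-1}(1-t)\},\qquad t\in(0,1).
\]
Its main summaries are the area under the curve (AUC), the Youden index $J=\max_x\{F_0(x)-F_1(x)\}$, and the optimal cutoff point $C$ at which the maximum is attained. If the risk of disease rises with the biomarker, then $f_1/f_0$ is nondecreasing. This is the likelihood ratio ordering.

Three kinds of estimators use this ordering. The first is the nonparametric maximum likelihood estimator of Dykstra et al.\ (1995). Westling et al.\ (2023) showed that its density ratio has a Chernoff limit at rate $n^{-1/3}$. Using Beare and Fang (2017), they also showed that its cdfs are root-$n$ equivalent to the empirical cdfs. The second is the smoothed likelihood estimator of Yu et al.\ (2017). As Westling et al.\ note, it reaches the rate $n^{-2/5}$ under more smoothness, but came without an inference procedure. Zheng et al.\ (2026) extended it to several biomarkers, with proved rates of $n^{-1/3}$ at best for the ROC curve and the AUC. The third is the Bernstein polynomial estimator of Hu et al.\ (2022), which estimated $C$ particularly well in their simulations. Their Theorems 1 and 2 give consistency, and their concluding section asks for rates and asymptotic distributions.

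Related theory does not answer this question. The normal limits of Yuan et al.\ (2021) and Liu et al.\ (2026) assume a parametric density ratio. In shape-restricted Bernstein regression, Wang and Ghosh (2012) proved consistency, and Ghosal et al.\ (2022) formed intervals by projecting an assumed normal approximation for the unconstrained estimator. We are not aware of a published pointwise limit distribution for the constrained estimator when $N$ grows like a power of $n$.

In this paper, we derive rates and limit distributions for the estimator of Hu et al., without modifying it. The central finding is that the ordering of the coefficients acts as a sharp filter. Polynomial components of degree slightly below $k$ are fitted as if there were no constraint, and those slightly above $k$ are not fitted at all. The scale $N^{1/2}$ goes back to Lorentz (1963) on approximation with positive coefficients, and the phenomenon is akin to the self-regularization of mixture likelihoods described by Polyanskiy and Wu (2020). The main work here is to make the filter precise near a single point.

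The paper proceeds as follows. Section 2 recalls the estimator and states the results, and Section 3 discusses what remains open. The conditions are collected in the Appendix and the proofs in the supplementary material.

\section{Main results}

\subsection{Bernstein polynomials approach}

Let $X_1,\ldots,X_{n_0}\sim F_0$ and $Y_1,\ldots,Y_{n_1}\sim F_1$ be independent samples in $[0,1]$, with empirical cdfs $\tilde F_0$ and $\tilde F_1$. Put $n=n_0+n_1$ and $\lambda=n_1/n$. Write the pooled data as $(T_i,D_i)$, $i=1,\ldots,n$, where $D_i=1$ marks a diseased individual. Let $G=(1-\lambda)F_0+\lambda F_1$, with density $g$ and empirical version $\tilde G$. With $\psi(t)=e^t/(1+e^t)$, define
\[
R=\log\frac{f_1}{f_0},\qquad \eta_0=R+\log\frac{\lambda}{1-\lambda},\qquad \theta_0=\psi(\eta_0)=\frac{\lambda f_1}{g}.
\]
Let $B_l(x;N)=\binom Nl x^l(1-x)^{N-l}$, abbreviated to $B_l(x)$. Hu et al.\ (2022, Proposition 1) reduce their empirical likelihood to
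\begin{equation}\label{lik}
\sum_{i=1}^n\big[D_i\eta(T_i)-\log\{1+e^{\eta(T_i)}\}\big],\qquad \eta=\sum_{l=0}^N\beta_lB_l,\quad \beta_0\le\cdots\le\beta_N .
\end{equation}
Denote the maximizer by $\hat\eta=\sum_l\hat\beta_lB_l$, and let $\hat\theta=\psi(\hat\eta)$. Lemma \ref{box} shows that it exists and is unique with probability tending to one.

\subsection{Estimation of the ROC curve and its summary statistics}

The cdfs are estimated by
\[
\hat F_0(x)=\frac1{1-\lambda}\int_{[0,x]}(1-\hat\theta)\,d\tilde G,\qquad \hat F_1(x)=\frac1\lambda\int_{[0,x]}\hat\theta\,d\tilde G .
\]
Substituting them into the definitions gives $\widehat{ROC}$ and $\widehat{AUC}=\int_0^1\widehat{ROC}(t)\,dt$. The cutoff estimator solves $\hat\theta(\hat C)=\lambda$, and $\hat J=\hat F_0(\hat C)-\hat F_1(\hat C)$.

\subsection{Asymptotic properties}

Let $s>1$ be the smoothness of $R$ in Condition B2, and put
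\[
\varphi(x)=\sqrt{x(1-x)},\qquad v=\theta_0(1-\theta_0)g,\qquad L=\log\frac{n}{N^{3/2}},\qquad k=\sqrt{NL}.
\]
We use $L$ and $k$ only when $N<n^{2/3}$. Note that $v(C)=\lambda(1-\lambda)g(C)$. The symbol $\dto$ denotes weak convergence, and in limit laws $\lambda$ stands for its limit.

\begin{theorem}\label{thm1}
Assume Conditions B1--B3 in the Appendix, with $\gamma_2<2/3$. Then
\begin{enumerate}
\item[(a)] $\int_0^1(\hat\theta-\theta_0)^2\,dG=O_p(k/n+k^{-2s})$.
\end{enumerate}
If in addition $k^{2s+1}\ge n(\log\log n)^4$, then
\begin{enumerate}
\item[(b)] for every $x\in(0,1)$,
\[
\sqrt{n/k}\,\{\hat\theta(x)-\theta_0(x)\}\dto \mathcal N\Big(0,\ \frac{\theta_0(x)\{1-\theta_0(x)\}}{\pi g(x)\varphi(x)}\Big);
\]
\item[(c)] $\hat\eta'(\hat C)=R'(C)+o_p(1)$, and
\[
\sqrt{n/k}\,(\hat C-C)\dto \mathcal N\Big(0,\ \frac{1}{\pi v(C)\varphi(C)R'(C)^2}\Big).
\]
\end{enumerate}
\end{theorem}

The next theorem treats the remaining estimators, and allows $N$ to pass through $n^{2/3}$.

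\begin{theorem}\label{thm2}
Assume Conditions B1--B3 and $n=O\{(N\log n)^{s+1/2}\}$. Let $\mathbb B_0$ and $\mathbb B_1$ be independent Brownian bridges. Then
\begin{enumerate}
\item[(a)] $\sup_x|\hat F_j(x)-\tilde F_j(x)|=o_p(n^{-1/2})$ for $j=0,1$;
\item[(b)] in $\ell^\infty(0,1)$,
\[
\sqrt n\{\widehat{ROC}(t)-ROC(t)\}\dto \frac{\mathbb B_1\{ROC(t)\}}{\sqrt\lambda}+\frac{ROC'(t)\,\mathbb B_0(t)}{\sqrt{1-\lambda}};
\]
\item[(c)] $\sqrt n(\widehat{AUC}-AUC)\dto\mathcal N\big(0,\ \mathrm{var}\{F_1(X_1)\}/(1-\lambda)+\mathrm{var}\{F_0(Y_1)\}/\lambda\big)$;
\item[(d)] $\sqrt n(\hat J-J)\dto\mathcal N\big(0,\ F_0(C)\{1-F_0(C)\}/(1-\lambda)+F_1(C)\{1-F_1(C)\}/\lambda\big)$.
\end{enumerate}
\end{theorem}

The exponent $2/3$ in Theorem \ref{thm1} cannot be increased. Let $\Xi$ have Chernoff's distribution, the law of the minimizer of $\mathbb W(t)+t^2$ for a two-sided standard Brownian motion $\mathbb W$.

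\begin{theorem}\label{thm3}
Assume Conditions B1--B3, with $\gamma_1>2/3$. Then, for every $x\in(0,1)$,
\[
n^{1/3}\{\hat\eta(x)-\eta_0(x)\}\dto\Big\{\frac{4R'(x)}{v(x)}\Big\}^{1/3}\Xi,\qquad
n^{1/3}(\hat C-C)\dto\Big\{\frac{4}{v(C)R'(C)^2}\Big\}^{1/3}\Xi .
\]
\end{theorem}

The first limit in Theorem \ref{thm3} agrees with that of Westling et al.\ (2023) for the nonparametric maximum likelihood estimator. We add two remarks.

\begin{remark}
The choice $k^{2s+1}\asymp n(\log\log n)^4$ is allowed in Theorems \ref{thm1} and \ref{thm2} at once. It gives
\[
\hat C-C=O_p\big\{n^{-s/(2s+1)}(\log\log n)^{2/(2s+1)}\big\},
\]
and the same rate for $\hat\theta(x)$. This is faster than $n^{-1/3}$ for all $s>1$, and faster than $n^{-2/5}$ for all $s>2$.

No estimator of $C$ can improve uniformly on $n^{-s/(2s+1)}$. To see this, take $f_0=1$ and $f_1(x)=x+1/2$. Perturb $f_1$ by $a^s\omega\{(x-1/2)/a\}$, where $a=n^{-1/(2s+1)}$ and $\omega$ is smooth and compactly supported with $\int\omega=0$ and $\omega(0)=1$. Condition B2 holds with uniform constants, the Kullback--Leibler divergence between the two experiments is $O(na^{2s+1})=O(1)$, and $C$ moves by order $a^s$. Le Cam's two-point lemma gives the claim.
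\end{remark}

\begin{remark}
Let $\hat g=n^{1/4}\{\tilde G(\hat C+n^{-1/4})-\tilde G(\hat C-n^{-1/4})\}/2$, which is consistent for $g(C)$. Under the conditions of Theorem \ref{thm1}(c), the interval
\[
\hat C\pm\frac{z_{1-\alpha/2}}{\hat\eta'(\hat C)}\Big\{\frac{k}{\pi n\lambda(1-\lambda)\hat g\,\varphi(\hat C)}\Big\}^{1/2}
\]
has asymptotic coverage $1-\alpha$, where $z_{1-\alpha/2}$ is the normal quantile.
\end{remark}

\section{Conclusion}

We have obtained rates and limit distributions for every estimator whose consistency was proved by Hu et al.\ (2022). Our conditions are stronger than theirs, since we assume smoothness, a positive derivative of $R$, and polynomial growth of $N$.

Several questions remain. First, the pointwise limit at $N\asymp n^{2/3}$ is not identified here, although Theorem \ref{thm2} covers that order. Second, as in the theory of Hu et al., the order is deterministic and the support is $[0,1]$. Their BIC choice of $N$ and their data-dependent transformations are not covered. Third, our bound on the relative remainder in Theorem \ref{thm1}(b) decays only like $(\log\log n)^{-1/2}$, and we have not studied the accuracy of the normal approximation numerically.

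\section*{Appendix: Regularity Conditions}
\begin{enumerate}
\item[B1] As $n\to\infty$, $\lambda=n_1/n$ converges to a limit in $(0,1)$.
\item[B2] The densities $f_0$ and $f_1$ are positive and Lipschitz on $[0,1]$. For some $s>1$, the derivative of $R$ of order $\lceil s\rceil-1$ is H\"older continuous with exponent $s-\lceil s\rceil+1$. Moreover, $\min_{[0,1]}R'>0$.
\item[B3] The order is deterministic, and $n^{\gamma_1}\le N\le n^{\gamma_2}$ for constants $0<\gamma_1\le\gamma_2<1$.
\end{enumerate}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\def\thesection{S\arabic{section}}\def\theequation{S\arabic{equation}}
\begin{center}{\Large Supplementary Material}\end{center}

Section S1 gives preliminary results. Sections S2--S4 prove Theorems 1--3.

\section{Preliminary results}

Throughout, $n$ is large, and $\lesssim$ and $\asymp$ hide constants free of $n$. Functions may be complex valued. We write $\|a\|^2=\int_0^1|a|^2v\,dx$, which by B2 is equivalent to the Lebesgue norm. Let $\Pi_j$ be the polynomials of degree at most $j$. The \emph{coefficients of order $M$} of $p=\sum_lc_lB_l(\cdot\,;M)$ are the $c_l$. The order is $N$ unless stated otherwise.

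Let $\Pn$ denote the average over the pooled data. Put $B_l^*=\sum_{j\ge l}B_j$ and
\[
\rho(F)=\Pn\{(D-\hat\theta)F\},\qquad W_l=-\rho(B_l^*).
\]
The optimality conditions for \eqref{lik} are $\rho(1)=0$, $W_l\ge0$ and $W_l(\hat\beta_l-\hat\beta_{l-1})=0$ for $1\le l\le N$. In particular,
\begin{equation}\label{abel}
\rho\Big(\sum_lc_lB_l\Big)=-\sum_{l=1}^N(c_l-c_{l-1})W_l .
\end{equation}

We say that the order is \emph{small} if B3 holds with $\gamma_2<2/3$, and \emph{large} if it holds with $\gamma_1\ge3/5$. For small order, $L\asymp\log n$.

\begin{lemma}\label{coef}
Let $p$ have coefficients $c_l$ of order $M$.
\begin{enumerate}
\item[(a)] $\inf_{p_1\in\Pi_j}\|p-p_1\|^2\lesssim e^{-j^2/M}(M+1)^{-1}\sum_l|c_l|^2$.
\item[(b)] If the order is small, $M\in\{N-1,N\}$, and $p\in\Pi_j$ with $j\le2k$, then $\max_l|c_l|\lesssim L^{1/2}e^{j^2/(2N)}\|p\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
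(a) Let $\mathcal T$ map $(c_l)$, with the normalized Euclidean norm, to $p\in L_2(dx)$. Then $\mathcal T\mathcal T^*$ is the Bernstein--Durrmeyer operator. By Derriennic (1981), the Legendre polynomial of degree $r\le M$ is an eigenfunction, with eigenvalue
\[
\prod_{i=1}^r\frac{M+1-i}{M+1+i}\le e^{-r(r+1)/(M+1)} .
\]
For $r>j$ this is at most $e^{-j^2/M}$, which proves (a).

(b) Since $c_0=p(0)$ and $c_M=p(1)$, take $0<l<M$. Put $x=l/M$, $\omega=1-x+xe^{\ii t}$ and $\xi=xe^{\ii t}/\omega$. Then
\[
c_lB_l(x;M)=\frac1{2\pi}\int_{-\pi}^\pi\omega^Mp(\xi)e^{-\ii lt}\,dt .
\]
Define $a\ge0$ by $\cosh a=|\xi|+|1-\xi|=1/|\omega|$. Bernstein's bound on ellipses gives $|p(\xi)|\le e^{ja}\|p\|_\infty$. With $M'=M-\lceil N/L\rceil$,
\[
\sup_{a\ge0}(ja-M'\log\cosh a)=\frac{j^2}{2M'}+O(j^4/N^3)=\frac{j^2}{2N}+O(1).
\]
Since $|\omega|^2=1-4\varphi^2(x)\sin^2(t/2)$, we have $\int|\omega|^{M-M'}dt\lesssim (L/N)^{1/2}/\varphi(x)$. Finally, Stirling's formula gives $B_l(x;M)\gtrsim N^{-1/2}/\varphi(x)$.
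\end{proof}

\begin{lemma}\label{approx}
For small order, there are $\eta_*=\sum_l\beta_l^*B_l$ and constants $c_1,c_2>0$ such that $\|\eta_*-\eta_0\|_\infty\lesssim k^{-s}$, $\|\eta_*'-R'\|_\infty\to0$, and
\begin{equation}\label{incr}
c_1/N\le\beta_l^*-\beta_{l-1}^*\le c_2/N,\qquad 1\le l\le N .
\end{equation}
\end{lemma}

\begin{proof}
By simultaneous approximation (Gopengauz, 1967), there are real $p_j\in\Pi_j$ with $\|p_j-\eta_0\|_\infty\lesssim j^{-s}$ and $\|p_j'-R'\|_\infty\lesssim j^{1-s}$. Take $\eta_*=p_{\lfloor ck\rfloor}$, where $0<c\le1$ and $c^2/2<\gamma_1(s-1)/10$. Let $j_0=\lfloor N^{1/10}\rfloor$.

By Lemma \ref{coef}(b), the coefficients of order $N-1$ of $\eta_*'-p_{j_0}'$ are $O(L^{1/2}n^{c^2/2}j_0^{1-s})=o(1)$. The polynomial
\[
p_{j_0}'-\sum_lp_{j_0}'\{l/(N-1)\}B_l(\cdot\,;N-1)
\]
lies in $\Pi_{j_0}$. Its supremum norm is $O(\|p_{j_0}'''\|_\infty/N)=O(j_0^4/N)$ by Markov's inequality, so its coefficients are also $o(1)$. Hence the coefficients $N(\beta_{l+1}^*-\beta_l^*)$ of $\eta_*'$ equal $R'\{l/(N-1)\}+o(1)$, uniformly in $l$.
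\end{proof}

For small order, we use this $\eta_*$ and set
\[
\delta=k/N,\qquad\delta_0=N^{-1/4}.
\]
For large order, we take $\beta_l^*=\eta_0(l/N)$, so that \eqref{incr} holds and $\|\eta_*-\eta_0\|_\infty\lesssim N^{-1/2}$. We then set
\[
\delta=(N^{-1/2}+n^{-1/3})\log n,\qquad\delta_0=(N/n)^{1/2}\log n .
\]
In both cases,
\begin{equation}\label{scales}
\|\eta_*-\eta_0\|_\infty+N^{-1/2}\ll\delta\ll\delta_0\ll1,\qquad \frac{\log n}{n}\ll\frac{\delta_0^2}{N}\ll\delta^3,
\end{equation}
where $a\ll b$ means $a/b\to0$. Define
\[
\theta_*=\psi(\eta_*),\quad Z(F)=\Pn\{(D-\theta_*)F\},\quad d_l=\hat\beta_l-\beta_l^*,\quad\Delta=\hat\eta-\eta_*,
\]
and $\kappa=\int_0^1\psi'(\eta_*+t\Delta)\,dt$. Then
\[
\rho(F)=Z(F)-\Pn(\kappa\Delta F),\qquad EZ(F)=\int(\theta_0-\theta_*)F\,dG .
\]

Consider any deterministic family of at most $n^2$ real functions with $|F|\le1$. By Bernstein's inequality for independent summands, with probability tending to one all its members satisfy
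\begin{equation}\label{bern}
\begin{split}
\Big|\Pn F-\int F\,dG\Big|&\le\frac12\int|F|\,dG+O\Big(\frac{\log n}n\Big),\\
|Z(F)|&\lesssim\|\eta_*-\eta_0\|_\infty\int|F|+\Big(\frac{\log n}n\int|F|\Big)^{1/2}+\frac{\log n}n .
\end{split}
\end{equation}

\begin{lemma}\label{box}
Let the order be small or large, and let $m=\lfloor N\delta/(2c_2)\rfloor$. With probability tending to one, \eqref{lik} has a unique maximizer, and
\begin{equation}\label{boxeq}
|d_l|\le\delta_0\ \text{ for all }l,\qquad d_l\le\delta\ \text{ for }l\le N-m,\qquad d_l\ge-\delta\ \text{ for }l\ge m .
\end{equation}
\end{lemma}

\begin{proof}
In this proof, $\hat\beta$ maximizes \eqref{lik} under the additional constraints \eqref{boxeq}, so $\kappa\asymp1$. The likelihood is almost surely strictly concave because $n>N$. It therefore suffices to show that none of the additional constraints is active. By symmetry, suppose that $d_j$ equals its upper bound.

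Then $j=0$ or $\hat\beta_{j-1}<\hat\beta_j$, since otherwise $d_{j-1}>d_j$ would violate \eqref{boxeq}. Let $I=\{j,\ldots,\min(j+m,N)\}$ and $Q=\sum_{l\in I}B_l$. By \eqref{incr}, $d_l\ge d_j-\delta/2\ge d_j/2$ on $I$. Thus all coefficients in $I$ can be lowered slightly, and optimality gives $\Pn(\kappa\Delta Q)\le Z(Q)$. With $a=\min(j,m)$, we have
\[
\Delta\ge d_jQ/2-\delta(1-Q)-\delta_0(1-B_a^*).
\]
Therefore
\begin{equation}\label{contra}
d_j\,\Pn Q^2\lesssim|Z(Q)|+\delta\,\Pn\{Q(1-Q)\}+\delta_0\,\Pn\{Q(1-B_a^*)\}.
\end{equation}
We apply \eqref{bern} to the $O(N)$ functions that can occur here.

For $1\le r\le N$, $B_r^*$ is the cdf of the Beta$(r,N+1-r)$ law. The integral of $B_r^*(1-B_r^*)$ is half the mean absolute difference of that law. Bounding this by means of the variance gives
\begin{equation}\label{leak}
\int B_r^*(1-B_r^*)\le\frac{\{\min(r,N+1-r)/2\}^{1/2}}{N+1},
\end{equation}
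which also holds for $r=0$ and $r=N+1$.

If $j\le N-m$, then $d_j=\delta$ and $\int Q\asymp\delta$. Since $Q=B_j^*-B_{j+m+1}^*\le B_a^*$, \eqref{leak} gives
\[
\int Q(1-Q)\lesssim N^{-1/2},\qquad \int Q(1-B_a^*)\lesssim(\delta/N)^{1/2}.
\]
By \eqref{scales}, the left side of \eqref{contra} is of order $\delta^2$ and the right side is $o(\delta^2)$.

If $j>N-m$, then $d_j=\delta_0$, $Q=B_j^*$ and $\int Q=|I|/(N+1)$. By \eqref{leak}, $\int Q^2\ge(1-2^{-1/2})\int Q$. By Hoeffding's inequality, $Q(1-B_m^*)$ is uniformly exponentially small in $N$. Hence the left side of \eqref{contra} is of order $\delta_0|I|/N$, and by \eqref{scales} the right side is of smaller order. Both cases are impossible.
\end{proof}

From now on we work on the event in Lemma \ref{box}.

\section{Proof of Theorem 1}

The order is small in this section. The proof has five steps.
\begin{itemize}
\item[]{\bf Step 1.} We collect inequalities for polynomials with moderate coefficients.
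\item[]{\bf Step 2.} We localize the optimality conditions near a point, and prove (a).
\item[]{\bf Step 3.} We show that the residual is negligible below degree $k$, and $\Delta$ above it.
\item[]{\bf Step 4.} We bound the residual in the narrow band of degrees near $k$.
\item[]{\bf Step 5.} We derive a linear representation of $\hat\eta(x_0)$, and prove (b) and (c).
\end{itemize}

\noindent{\bf Step 1.} Let $e_0,e_1,\ldots$ be the real orthonormal polynomials for the positive Lipschitz weight $v$. For $x\in(0,1)$,
\begin{equation}\label{op}
e_j(x)^2\lesssim\frac1{\varphi(x)},\qquad \frac1j\sum_{r\le j}e_r(x)^2\to\frac1{\pi v(x)\varphi(x)}\quad(j\to\infty).
\end{equation}
The bound is uniform in $j$ and $x$, and combines Theorems 7.1.3 and 7.3.3 of Szeg\H o (1975). The limit is the Christoffel function asymptotics of M\'at\'e et al.\ (1991); see also Lubinsky (2009, Theorem 2.1). The dependence of $v$ on $\lambda$ is harmless, because $v$ converges uniformly and $\sum_{r\le j}e_r(x)^2$ is monotone in the weight.

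For $p\in\Pi_j$, $j\ge1$, we also use the classical Bernstein, Nikolskii and Markov inequalities
\[
\|\varphi p'\|\lesssim j\|p\|,\quad\|\varphi p'\|_\infty\lesssim j\|p\|_\infty,\quad\|p\|_\infty\lesssim j\|p\|,\quad\|p'\|_\infty\lesssim j^2\|p\|_\infty .
\]

For a continuously differentiable function $a$, put
\[
[a]=\|a\|+k^{-1}\|\varphi a'\|+n^{-2}.
\]
Call $p\in\Pi_{N+1}$ \emph{moderate} if its coefficients of order $N+1$ are bounded by $n^6$. By Lemma \ref{coef}(a), there is an integer $\bar k\asymp k$ such that every moderate $p$ is within $O(n^{-10})$ of its orthogonal projection $p_1$ on $\Pi_{\bar k}$. Then $p-p_1$ and its derivative are uniformly $O(n^{-8})$. Applying the above inequalities to $p_1$ and $\varphi^2p_1$, we obtain for moderate $p$
\begin{equation}\label{mod}
[p]\lesssim\|p\|+n^{-2},\qquad\|\varphi^2p\|_\infty\lesssim k^{1/2}[p],\qquad\|(\varphi^4p)'\|_\infty\lesssim k^{3/2}[p].
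\end{equation}

Let $\mathcal P$ consist of the polynomials in $\Pi_N$ with coefficients bounded by $n^4$. They are moderate, since raising the order averages the coefficients. By Lemma \ref{coef}(b), any $p$ of degree at most $2k$ with $\|p\|\le n$ has coefficients $O(n^3)$, and so lies in $\mathcal P$.

The standardized empirical process has supremum $O_p\{(\log\log n)^{1/2}\}$ (Jaeschke, 1979). Applying this to each sample, we may assume that $|\tilde G-G|\le(L/n)^{1/2}\varphi$. Integration by parts then gives $|\int F\,d(\tilde G-G)|\le(L/n)^{1/2}\int\varphi|F'|$. Now $k(L/n)^{1/2}\le\delta_0$, $\kappa=\psi'(\eta_0)+O(\delta_0)$ and $v=\psi'(\eta_0)g$. Hence, for all continuously differentiable $a$ and $\tilde a$,
\begin{equation}\label{design}
\Pn|a|^2\lesssim[a]^2,\qquad\Big|\Pn(\kappa a\tilde a)-\int a\tilde av\Big|\lesssim\delta_0[a][\tilde a].
\end{equation}

\medskip\noindent{\bf Step 2.} Let $\tau=(\log L)^{-2}$ and $\ell_0=\delta/\tau$, so that $k\ell_0=L/\tau$. We consider pairs $(x_0,\ell)$ of two types:
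\begin{enumerate}
\item[(I)] $x_0$ is a fixed point of $(0,1)$, and $\ell_0\le\ell\le1$;
\item[(II)] $x_0\in[0,1]$ is arbitrary, and $\ell=L\delta_0$.
\end{enumerate}
Define
\[
y(x)=\frac{x-x_0}\ell,\qquad u=\frac1{1+\ii y},\qquad w=|u|^2,
\]
and let $y_l,u_l,w_l$ be their values at $l/N$. For $p=\sum_lc_lB_l$, put
\[
Ap=\frac{\varphi^2p'}{N\ell},\qquad Sp=yp+Ap,\qquad Up=\sum_lu_lc_lB_l .
\]
The identity $\varphi^2B_l'=(l-Nx)B_l$ gives $Sp=\sum_ly_lc_lB_l$. Thus $U=(1+\ii S)^{-1}$ on $\Pi_N$. For $p\in\mathcal P$, the polynomials $yp$, $Sp$ and $Ap$ have coefficients $O(n^5)$ of order $N+1$, so they are moderate. Also $\|Ap\|\le\tau[p]$. Finally, let
\[
q=U\Delta,\qquad z=\sum_{j\le\bar k}Z(ue_j)e_j,\qquad\zeta=\zeta_\ell=\|z\|+n^{-1}.
\]

\begin{lemma}\label{local}
Uniformly over pairs of type (I) or (II) and over $p\in\mathcal P$,
\begin{gather}
[Up]\lesssim\|up\|+n^{-2},\qquad [q]+[u\Delta]\lesssim\zeta,\label{loc1}\\
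\rho(Up)=\int(z-q)pv+O(\tau\zeta[p]),\label{loc2}\\
0\le N^{-1}\sum_{l=1}^Nw_lW_l\lesssim\rho(U\bar q)\lesssim\zeta^2 .\label{loc3}
\end{gather}
In particular, $|\rho(Up)|\lesssim\zeta[p]$.
\end{lemma}

\begin{proof}
Let $\tilde p=(1+\ii y)Up=p-\ii AUp$, so that $Up=u\tilde p$. Then $\|Up\|\le\|up\|+\tau[Up]$, and \eqref{mod} gives the first bound in \eqref{loc1}. It follows that $\|\tilde p-p\|\lesssim\tau[p]$ and $[\tilde p]\lesssim[p]$.

Similarly, $u\Delta=q+\ii uAq$ and $|u'|\le1/\ell\le k$. Hence $\|u\Delta-q\|\le\tau[q]$ and $[u\Delta]\lesssim[q]$. Projecting $\tilde p$ on $\Pi_{\bar k}$ gives $Z(u\tilde p)=\int z\tilde pv+O(n^{-8})$. By \eqref{design},
\begin{equation}\label{pre}
\rho(Up)=Z(u\tilde p)-\Pn(\kappa\,u\Delta\,\tilde p)=\int(z-q)pv+O\{\tau(\zeta+[q])[p]\}.
\end{equation}

The polynomial $U\bar q$ has coefficients $w_ld_l$. By \eqref{abel} and the optimality conditions,
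\[
\rho(U\bar q)=\sum_{l=1}^NW_l\{w_l(\beta_l^*-\beta_{l-1}^*)-(w_l-w_{l-1})d_{l-1}\}.
\]
We have $|w_l-w_{l-1}|\lesssim w_l/\{N\max(\ell,|l/N-x_0|)\}$. By \eqref{boxeq}, the second term in braces is therefore $O\{(\tau+\delta_0)w_l/N\}$ for type (I), and $O\{w_l/(LN)\}$ for type (II). With \eqref{incr}, this proves the lower bound on $\rho(U\bar q)$ in \eqref{loc3}.

Taking $p=\bar q$ in \eqref{pre} now gives
\[
\|q\|^2+\rho(U\bar q)\le\zeta\|q\|+O\{\tau(\zeta+[q])[q]\}.
\]
Since $\tau\to0$, \eqref{mod} implies $[q]\lesssim\zeta$. The remaining claims follow.
\end{proof}

Bessel's inequality and \eqref{op} give
\begin{equation}\label{mom}
\sum_j|EZ(ue_j)|^2\lesssim\ell k^{-2s},\qquad\mathrm{var}\{Z(ue_j)\}\lesssim\frac1n\int\frac w\varphi .
\end{equation}
The last integral is $O(\ell)$ for type (I) and $O(\ell^{1/2})$ for type (II). For type (I), therefore, $E\zeta_\ell^2\lesssim\ell(k/n+k^{-2s})$. Taking $\ell=1$ in \eqref{loc1} gives $\|\Delta\|\lesssim\zeta_1$, which with Lemma \ref{approx} proves (a). Writing $p=U(1+\ii S)p$ with $\ell=1$, we also obtain
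\begin{equation}\label{global}
|\rho(p)|\lesssim\zeta_1[p]\qquad\text{if }p\in\Pi_N\text{ has coefficients }O(n^3).
\end{equation}

\medskip\noindent{\bf Step 3.} Assume from now on that $k^{2s+1}\ge n(\log\log n)^4$, so that $k^{-2s}\lesssim\tau^2k/n$. Fix $x_0\in(0,1)$ and take $\ell=\ell_0$. Then $\zeta^2=O_p\{L/(\tau n)\}$. Define
\[
b=\lceil6k(\log L)/L\rceil,\qquad k_\pm=\lfloor k\rfloor\pm b .
\]
We have $b=o(k)$, $b\ell_0\asymp(\log L)^3$, and
\begin{equation}\label{thresh}
\exp\{k_\pm^2/(2N)\}\asymp n^{1/2}N^{-3/4}L^{\pm6}.
\end{equation}

We first treat high degrees. Let $q_H$ be the component of $q$ orthogonal to $\Pi_{k_+}$. By \eqref{boxeq}, the mean square of the coefficients $u_ld_l$ of $q$ is
\[
O(\delta^2\ell_0+\delta_0^2\ell_0^2\delta)=O(L^2N^{-3/2}).
\]
Lemma \ref{coef}(a), \eqref{thresh} and \eqref{mod} give
\begin{equation}\label{high}
[q_H]\lesssim L^{-5}n^{-1/2}.
\end{equation}

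For low degrees, we claim that
\begin{equation}\label{low}
\sigma:=\sup\{|\rho(Up)|:p\in\Pi_{k_-},\ \|p\|=1\}=O_p(L^{-1}n^{-1/2}).
\end{equation}
Take such a $p$, and let $\chi=\varphi^4/\varphi^4(x_0)$, a polynomial of degree four. Since $|u(1-\chi)|\lesssim\ell_0$, \eqref{global} and \eqref{loc1} give
\[
|\rho[U\{(1-\chi)p\}]|\lesssim\zeta_1\ell_0=o_p(L^{-1}n^{-1/2}).
\]
Let $c_l$ be the coefficients of $\chi p$. Apply Lemma \ref{coef}(b) to $\chi p$ and to its derivative. By \eqref{mod} and \eqref{thresh},
\[
k\max_l|c_l|+N\max_l|c_l-c_{l-1}|\lesssim L^{1/2}\,n^{1/2}N^{-3/4}L^{-6}\,k^{3/2}\le n^{1/2}L^{-4}.
\]
Since $|u_l-u_{l-1}|\le|u_l|k/N$, \eqref{abel} yields
\[
|\rho\{U(\chi p)\}|\lesssim n^{1/2}L^{-4}\,N^{-1}\sum_l|u_l|W_l .
\]
Let $w^{(r)}$ be the function $w$ at scale $2^r\ell_0$. Then $|u|\lesssim\sum_r2^{-r}w^{(r)}$, the sum being over the $O(L)$ integers $r\ge0$ with $2^r\ell_0\le1$. By \eqref{loc3},
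\[
N^{-1}\sum_l|u_l|W_l\lesssim\sum_r2^{-r}\zeta_{2^r\ell_0}^2 .
\]
The right side has expectation $O(Lk\ell_0/n)=O(L^3/n)$. This proves \eqref{low}.

\medskip\noindent{\bf Step 4.} Let $V$ be the span of the $e_j$ with $k_-<j\le k_++b+1$, and let a subscript $V$ denote orthogonal projection on $V$. Define $h\in V$ by
\[
\rho(Up)=\int hpv\qquad\text{for all }p\in V .
\]
By \eqref{loc2}, $\|h-z_V+q_V\|\lesssim\tau\zeta$. Split $\bar q$ into its components below, in and above $V$. Then \eqref{loc3}, \eqref{high} and \eqref{low} give
\[
0\le\rho(U\bar q)=\mathrm{Re}\int h\bar q_Vv+O(\sigma\zeta+\zeta[q_H])=\mathrm{Re}\int h\bar q_Vv+O_p(n^{-1}).
\]
Taking the inner product of $h$ with $h=(h-z_V+q_V)+z_V-q_V$, we find
\[
\|h\|^2\le\|h\|\{O(\tau\zeta)+\|z_V\|\}+O_p(n^{-1}).
\]
By \eqref{mom}, $E\|z_V\|^2\lesssim b\ell_0/n+\ell_0k^{-2s}\lesssim\tau L/n$. Also $\tau^2\zeta^2=O_p(\tau L/n)$. Consequently $\|h\|^2=O_p(\tau L/n)$, and
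\begin{equation}\label{band}
b\|h\|^2=O_p\{k/(n\log L)\}=o_p(k/n).
\end{equation}

\medskip\noindent{\bf Step 5.} Consider the de la Vall\'ee Poussin type kernel
\[
K(x)=\frac1b\sum_{j=k_++1}^{k_++b}\ \sum_{r\le j}e_r(x_0)e_r(x).
\]
It satisfies $\int pKv=p(x_0)$ for $p\in\Pi_{k_++1}$. By the Christoffel--Darboux formula, $x-x_0$ times the inner sum equals $a_j\{e_{j+1}(x)e_j(x_0)-e_j(x)e_{j+1}(x_0)\}$, with $|a_j|\le1$. Together with \eqref{op}, this gives
\begin{equation}\label{kern}
\|K\|^2=\frac{k\{1+o(1)\}}{\pi v(x_0)\varphi(x_0)},\qquad\|(x-x_0)K\|^2\lesssim\frac1b,\qquad\int|K|\lesssim\log L .
\end{equation}
For the last bound, use $|K|\lesssim\min(k,|x-x_0|^{-1})$ when $|x-x_0|\le1/b$, and the Cauchy--Schwarz inequality with the second bound elsewhere. Since $b\ell_0\ge1$, we also have $\|yK\|\lesssim b^{1/2}$.

Let $K_1$ be the projection of $K$ on $\Pi_{k_--1}$, and let $K_2=K-K_1$. Then $\|K_2\|\lesssim b^{1/2}$, and
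\[
(1+\ii S)K=(K_1+\ii AK_1)+(K_2+\ii AK_2+\ii yK).
\]
The first term lies in $\Pi_{k_-}$ and has norm $O(k^{1/2})$. The second lies in $\Pi_{k_-}\oplus V$ and has norm $O(b^{1/2})$. As $K=U(1+\ii S)K$, \eqref{low} and \eqref{band} imply
\[
|\rho(K)|\lesssim\sigma k^{1/2}+\|h\|b^{1/2}=o_p(\sqrt{k/n}).
\]

Next, \eqref{design} with $a=u\Delta$ and $\tilde a=(1+\ii y)K$ gives
\[
\Pn(\kappa\Delta K)=\int\Delta Kv+O(\delta_0\zeta k^{1/2}).
\]
Write $\Delta=(1+\ii S)(q-q_H)+(1+\ii S)q_H$. The first term lies in $\Pi_{k_++1}$, so $K$ reproduces it. For the second, both its value at $x_0$ and its integral against $Kv$ are $O(k^{1/2}[q_H])$, by \eqref{mod} and the bound on $\|yK\|$. Hence $\Pn(\kappa\Delta K)=\Delta(x_0)+o_p(\sqrt{k/n})$.

Finally,
\[
E|\Pn\{(\theta_0-\theta_*)K\}|+|\eta_*(x_0)-\eta_0(x_0)|\lesssim k^{-s}\log L=o(\sqrt{k/n}).
\]
Substituting these bounds into $\rho(K)=Z(K)-\Pn(\kappa\Delta K)$, we arrive at
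\begin{equation}\label{linear}
\hat\eta(x_0)-\eta_0(x_0)=\frac1n\sum_{i=1}^n\{D_i-\theta_0(T_i)\}K(T_i)+o_p(\sqrt{k/n}).
\end{equation}
The average in \eqref{linear} has independent terms and mean zero. Because $\int Kv=1$, its variance is $n^{-1}[\|K\|^2-1/\{\lambda(1-\lambda)\}]$. Lindeberg's condition holds since $\|K\|_\infty/(n^{1/2}\|K\|)\lesssim k/n^{1/2}\to0$. By \eqref{kern},
\begin{equation}\label{clt}
\sqrt{n/k}\,\{\hat\eta(x_0)-\eta_0(x_0)\}\dto\mathcal N\big(0,\{\pi v(x_0)\varphi(x_0)\}^{-1}\big).
\end{equation}
The delta method gives (b).

For (c), take $x_0=C$. This is the unique zero of $R$, and it lies in $(0,1)$. Differentiating $\Delta=(1+\ii y)q+\ii Aq$ and using \eqref{mod}, we get
\[
\sup_{|x-C|\le\ell_0}|\Delta'(x)|\lesssim k^{3/2}\zeta=o_p(1),
\]
because $\gamma_2<2/3$. Thus $\hat\eta'=R'(C)+o_p(1)$ uniformly on this interval. Since $\sqrt{k/n}=o(\ell_0)$, \eqref{clt} shows that the interval contains $\hat C$ with probability tending to one. The mean value theorem gives
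\[
\hat C-C=-\frac{\hat\eta(C)-\eta_0(C)}{R'(C)+o_p(1)},
\]
and (c) follows from \eqref{clt}.\qed

\section{Proof of Theorem 2}

\textbf{Part (a)} By the definitions and $\rho(1)=0$,
\[
\lambda(\hat F_1-\tilde F_1)(x)=-(1-\lambda)(\hat F_0-\tilde F_0)(x)=\rho(\one_{(x,1]}).
\]
Let $\epsilon\to0$ with $N\epsilon^2/\log n\to\infty$. For $|l/N-x|\le\epsilon$, put $H=\one_{(x,1]}-B_l^*$. Then
\begin{equation}\label{ind}
\rho(\one_{(x,1]})=-W_l+Z(H)-\Pn(\kappa\Delta H).
\end{equation}
By Hoeffding's inequality, $|H|\le1/n$ outside $[x-2\epsilon,x+2\epsilon]$. This interval has $\Pn$-measure $O_p(\epsilon)$, uniformly in $x$.

The functions $\theta_*H$ and $(1-\theta_*)H$ are uniformly bounded and have uniformly bounded variation, so they lie in a Donsker class. Their $L_2$ norms tend to zero uniformly. Asymptotic equicontinuity in each sample gives, uniformly in $x$ and $l$,
\begin{equation}\label{ZH}
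Z(H)=O(\epsilon\|\eta_*-\eta_0\|_\infty)+o_p(n^{-1/2}).
\end{equation}
The same bound holds for indicators of intervals of length $O(\epsilon)$. By passing to subsequences, it suffices to consider two cases.

\emph{Case 1: $N\le n^{3/5}$.} We use the definitions for small order. By assumption, $k^{-2s}\lesssim k/n$. Consider the pairs of type (II) with $x_0\in\{0,1/N,\ldots,1\}$. Bernstein's inequality, \eqref{mom} and $\max_{j\le\bar k}\|e_j\|_\infty\lesssim k$ show that, with probability tending to one,
\[
\max_{x_0}\zeta^2\lesssim\ell k^{-2s}+k\Big(\frac{L\ell^{1/2}}n+\frac{k^2L^2}{n^2}\Big)\lesssim\frac{L^2N^{3/8}}n .
\]
Take $\epsilon=N^{-3/8}L^{-3}$. Given $x$, let $x_0$ be the nearest grid point, so that $w\ge1/2$ on $[x-2\epsilon,x+2\epsilon]$. By \eqref{loc3}, some $l\ge1$ with $|l/N-x|\le\epsilon$ satisfies
\[
W_l\lesssim\zeta^2/\epsilon\lesssim L^5N^{3/4}/n=o(n^{-1/2}).
\]
By \eqref{design} and \eqref{loc1}, $\Pn(w\Delta^2)\lesssim\zeta^2$. The Cauchy--Schwarz inequality then gives, uniformly in $x$,
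\[
\Pn(\kappa\Delta H)=O_p(\zeta\epsilon^{1/2}+n^{-1})=O_p(L^{-1/2}n^{-1/2}).
\]
Also $\epsilon k^{-s}=o(n^{-1/2})$. So \eqref{ind} is uniformly $o_p(n^{-1/2})$.

\emph{Case 2: $N>n^{3/5}$.} We use the definitions for large order, so $\delta^2=o(n^{-1/2})$. Let $\epsilon$ be a sufficiently large constant multiple of $\delta$. By \eqref{boxeq} and Hoeffding's inequality, $\Delta\le2\delta$ on $[0,1-\epsilon]$ and $\Delta\ge-2\delta$ on $[\epsilon,1]$.

By \eqref{incr} and \eqref{boxeq}, $\hat\beta_l$ cannot stay constant for more than $2N\delta/c_1$ steps within $[m,N-m]$. Thus every $x\in[3\epsilon,1-3\epsilon]$ has an index $l$ with $|l/N-x|\le\epsilon$ and $W_l=0$. For these $x$, \eqref{ind} and \eqref{ZH} give uniformly
\[
\rho(\one_{(x,1]})=O_p(\delta^2)+o_p(n^{-1/2})=o_p(n^{-1/2}).
\]
For intervals $I\subset[0,3\epsilon]$, the bound $\Delta\le2\delta$ gives $\rho(\one_I)\ge-o_p(n^{-1/2})$ uniformly. For $x\le3\epsilon$, the terms $\rho(\one_{[0,x]})$ and $\rho(\one_{(x,3\epsilon]})$ obey this lower bound, and their sum is $o_p(n^{-1/2})$. Hence each is uniformly $o_p(n^{-1/2})$. The right end is symmetric. This proves (a).

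\textbf{Parts (b) and (c)} By (a) and Donsker's theorem,
\[
\sqrt n(\hat F_0-F_0,\ \hat F_1-F_1)\dto\big((1-\lambda)^{-1/2}\mathbb B_0\circ F_0,\ \lambda^{-1/2}\mathbb B_1\circ F_1\big).
\]
The estimated cdfs are supported in $[0,1]$, and the densities are continuous and positive there. The inverse and composition maps are therefore Hadamard differentiable (van der Vaart and Wellner, 1996, Lemmas 3.9.23(ii) and 3.9.27). The delta method, with the symmetries of the Brownian bridge, gives (b). Integrating gives (c).

\textbf{Part (d)} We have $d(\hat F_0-\hat F_1)=(\lambda-\hat\theta)\,d\tilde G/\{\lambda(1-\lambda)\}$, so $\hat J=\sup_x(\hat F_0-\hat F_1)(x)$. The continuous function $F_0-F_1$ has the unique maximizer $C$. The supremum is thus Hadamard differentiable at $F_0-F_1$, tangentially to continuous functions, and its derivative is evaluation at $C$. This gives (d).\qed

\section{Proof of Theorem 3}

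We use an approximate form of Groeneboom's switching relation. The order is large, and $\delta\asymp n^{-1/3}\log n$. Fix $x_0\in(0,1)$ and a compact interval $I\subset(0,1)$ with $x_0$ in its interior. Take $\epsilon=N^{-1/2}\log n$. Since $\gamma_1>2/3$,
\[
\delta\epsilon+(\epsilon\log n/n)^{1/2}+N^{-1}=o(n^{-2/3}).
\]
Apply \eqref{ind} at $x=l/N$, using \eqref{bern} and the bound $|\Delta|\le2\delta$ near $I$. This gives $\rho(\one_{[0,l/N]})=W_l+o_p(n^{-2/3})$, uniformly for $l/N$ near $I$. By \eqref{bern}, the grid cells have $\Pn$-measure $O_p(1/N)$ uniformly. Therefore
\begin{equation}\label{minor}
\inf_{x\in I}\rho(\one_{[0,x]})\ge-o_p(n^{-2/3}).
\end{equation}

For $a\in\mathbb R$, let $a_n=\eta_0(x_0)+an^{-1/3}$. Let $l$ be the first index with $\hat\beta_l>a_n$, and put $\hat x_a=l/N$. By Lemma \ref{box}, $\hat x_a=x_0+O(\delta)$. Moreover $W_l=0$, so $\rho(\one_{[0,\hat x_a]})=o_p(n^{-2/3})$. Hoeffding's inequality gives
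\begin{equation}\label{switch}
\hat\eta\le a_n+n^{-1}\ \text{ on }[0,\hat x_a-\epsilon],\qquad\hat\eta\ge a_n-n^{-1}\ \text{ on }[\hat x_a+\epsilon,1],
\end{equation}
and $|\hat\eta-a_n|\lesssim\delta$ in between. Consider
\[
\Gamma(x)=\Pn[\{D-\psi(a_n)\}\one_{[0,x]}]=\rho(\one_{[0,x]})+\Pn[\{\hat\theta-\psi(a_n)\}\one_{[0,x]}].
\]
By \eqref{switch}, the last term at $\hat x_a$ is within $O_p(\delta\epsilon+n^{-1})$ of its minimum. With \eqref{minor}, this yields
\[
\Gamma(\hat x_a)\le\inf_I\Gamma+o_p(n^{-2/3}).
\]

The rest is the cube-root argument of Kim and Pollard (1990). The mean of $\Gamma(x)-\Gamma(x_0)$ is $\int_{x_0}^x\{\theta_0-\psi(a_n)\}\,dG$. For some $c>0$, this is at least $c(x-x_0)^2-O(n^{-1/3}|x-x_0|)$. The expected supremum of the centred increment over $|x-x_0|\le r$ is $O\{(r/n)^{1/2}\}$. The rate theorem for M-estimators (van der Vaart and Wellner, 1996, Theorem 3.4.1) gives $\hat x_a-x_0=O_p(n^{-1/3})$.

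By the functional central limit theorem for the two local empirical processes, on compact sets
\[
n^{2/3}\{\Gamma(x_0+tn^{-1/3})-\Gamma(x_0)\}\dto v(x_0)^{1/2}\,\mathbb W(t)+v(x_0)\{R'(x_0)t^2/2-at\}.
\]
The argmax theorem (ibid., Theorem 3.2.2) and Brownian scaling give
\[
n^{1/3}(\hat x_a-x_0)\dto\Xi_a:=\frac a{R'(x_0)}+\Big\{\frac4{v(x_0)R'(x_0)^2}\Big\}^{1/3}\Xi .
\]
Now apply \eqref{switch} at levels slightly above and below $a$. As $\epsilon=o(n^{-1/3})$ and $\Xi$ has a continuous law,
\[
P\{\hat\eta(x_0+tn^{-1/3})>a_n\}\to P(\Xi_a\le t)\qquad\text{for all }a,t .
\]
Taking $t=0$ and using the symmetry of $\Xi$ gives the first limit. Taking $x_0=C$ and $a=0$ gives the second.\qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Beare, B. K. and Fang, Z. (2017). Weak convergence of the least concave majorant of estimators for a concave distribution function. \emph{Electron. J. Stat.} 11.

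Derriennic, M. M. (1981). Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es. \emph{J. Approx. Theory} 31.

Dykstra, R., Kochar, S. and Robertson, T. (1995). Inference for likelihood ratio ordering in the two-sample problem. \emph{J. Amer. Statist. Assoc.} 90.

Ghosal, R., Ghosh, S., Urbanek, J., Schrack, J. A. and Zipunnikov, V. (2022). Shape-constrained estimation in functional regression with Bernstein polynomials. arXiv:2209.04476.

Gopengauz, I. E. (1967). A theorem of A. F. Timan on the approximation of functions by polynomials on a finite segment. \emph{Mat. Zametki} 1.

Hu, D., Yuan, M., Yu, T. and Li, P. (2022). Statistical inference for the two-sample problem under likelihood ratio ordering, with application to the ROC curve estimation. arXiv:2205.00505.

Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. \emph{Ann. Statist.} 7.

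Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18.

Liu, S., Tian, Q., Wang, C. and Li, P. (2026). Semiparametric joint inference for sensitivity and specificity at the Youden-optimal cut-off. arXiv:2602.23045.

Lorentz, G. G. (1963). The degree of approximation by polynomials with positive coefficients. \emph{Math. Ann.} 151.

Lubinsky, D. S. (2009). A new approach to universality limits involving orthogonal polynomials. \emph{Ann. of Math.} 170.

M\'at\'e, A., Nevai, P. and Totik, V. (1991). Szeg\H o's extremum problem on the unit circle. \emph{Ann. of Math.} 134.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Szeg\H o, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

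Wang, J. and Ghosh, S. K. (2012). Shape restricted nonparametric regression with Bernstein polynomials. \emph{Comput. Statist. Data Anal.} 56.

Westling, T., Downes, K. J. and Small, D. S. (2023). Nonparametric maximum likelihood estimation under a likelihood ratio order. \emph{Statist. Sinica} 33; arXiv:1904.12321.

Yu, T., Li, P. and Qin, J. (2017). Density estimation in the two-sample problem with likelihood ratio ordering. \emph{Biometrika} 104.

Yuan, M., Li, P. and Wu, C. (2021). Semiparametric inference of the Youden index and the optimal cut-off point under density ratio models. \emph{Canad. J. Statist.} 49.

Zheng, F., Li, P. and Yu, T. (2026). Maximum smoothed likelihood method for the combination of multiple diagnostic tests, with application to the ROC estimation. arXiv:2601.03675.
\par}

\end{document}
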